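# The size of an automata team without spurious equilibria for logic expressions over linear attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teams of learning automata that learn $k$-term disjunctive concepts over $M$ real-valued attributes from a common payoff are considered. The actions may encode arbitrary classifiers, and the updates are linear in the responses, as in the standard algorithms. It is proved that a team whose expected update has no spurious zero under any distribution needs at least $(2k+1)(4k+1)^{M-1}-3$ state variables. For fixed $k$, an explicit team meets this bound up to a polynomial factor. Thus the size needed for a single conjunction is $5^{M+o(M)}$. Both results follow from the same bounds on the dimension of a fixed feature map that makes every finite sample linearly separable. On any finite domain, that dimension is only polynomial in $M$. The results concern exact equilibria, and no convergence to zero error is claimed for the new team.

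**Keywords:** Learning Automata, Concept Learning, Spurious Equilibria, Dimension Complexity, Sign-rank.

## 1. Introduction

A concept can be learnt by a team of simple agents who are told only whether their joint guess agreed with the teacher. Such a team climbs its expected payoff. It is therefore important to know where the climb can stop.

Rajaraman and Sastry [1] studied this question for conjunctive concepts. They extended a model for nominal attributes [2] to linear (real-valued) attributes by assigning one continuous action automaton to each end point of each interval. They showed that the only locally optimal concepts are the target and the empty concepts. The proof uses their assumption (A-1), that every box with non-empty interior has positive probability. This assumption fails for every finite training set, whereas their learning criterion ranges over all distributions. They also left open whether spurious optima can be avoided for general disjunctive concepts.

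We ask how large a team must be to have no spurious equilibrium under any distribution, when we are free to choose the classifiers that its actions stand for. For conjunctions over nominal attributes with $n$ values in all, $n+1$ automata suffice. For $k$-term concepts over $M$ linear attributes, with $k$ fixed, the answer is $(4k+1)^{M+o(M)}$. We also show that, under a non-degeneracy condition, a small team with fixed variances has strict local maxima of payoff $1/2$ even under (A-1). This applies to the Gaussian-smoothed payoff of Algorithm-1 of [1] for $M\ge3$.

These results rest on a geometric theorem. Suppose that one feature map on $[0,1]^M$ makes every finite sample labelled by a box linearly separable. Its least possible dimension $D$ satisfies

$$3\cdot5^{M-1}\le D\le (M+1)\,5^M.$$

The lower bound needs no continuity or measurability of the features, and it holds even if all coordinates are finite binary fractions. On any finite set of points, $2M+1$ features suffice. Hence no lower bound on the sign-rank of a finite matrix can give this result.

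Section 2 sets up the problem. Section 3 proves the lower bound and applies it to teams. Section 4 gives the construction. Section 5 compares the results with earlier work and states their limits, and Section 6 concludes.

## 2. Concept learning by a team

There are $N$ nominal attributes, with $n$ values in all, and $M$ linear attributes with values in $[0,1]$.

*Definition* 1. A *simple conjunctive concept* restricts each nominal attribute to a subset of its values and each linear attribute to a closed interval. A *$k$-term concept* is a disjunction of $k$ such concepts. We regard it as a function $f$ equal to $+1$ on positive instances and $-1$ on negative ones.

An example is a pair $(x,y)$, where $x$ is drawn from an unknown distribution. The label $y$ equals $f(x)$, except that it is flipped with probability $\eta(x)<1/2$. Our lower bounds use $\eta=0$. They also take $N=0$, since any nominal attributes can be held constant.

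### 2.1. *Teams and their equilibria*

A team consists of finite action set learning automata (FALA) and continuous action set learning automata (CALA). Its state $s\in\mathbb R^P$ lists the action probabilities of the FALA, and the means $\mu_j$ and standard deviations $\sigma_j>0$ of the normal distributions used by the CALA.

An *encoding* assigns a $\pm1$-valued classifier $h_{\alpha,w}$ to every tuple of FALA actions $\alpha$ and CALA actions $w$. We require only that $h_{\alpha,w}(x)$ be Borel in $(w,x)$.

As in [1], the team draws $(\alpha,w)$ and classifies an independent example with both $h=h_{\alpha,w}$ and $h'=h_{\alpha,\mu}$. It receives the responses

$$r=\tfrac12\big(1+yh(x)\big),\qquad r'=\tfrac12\big(1+yh'(x)\big).$$

The state then changes by $\lambda(r\xi+r'\xi')$, where $\lambda$ is the step size. The integrable vectors $\xi,\xi'\in\mathbb R^P$ depend only on the state and the actions, and $E[\xi+\xi']=0$.

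Both rules of [1] have this form. For a reward-inaction FALA, $\xi=0$ and $\xi'$ is the indicator vector of the chosen action minus the probability vector. For a CALA, $\xi'=-\xi$, and the component of $\xi$ for $\mu_j$ is $(w_j-\mu_j)/\sigma_j^2$. The CALA rule also pulls $\sigma_j$ towards a floor $\sigma_L$, by a term that does not involve the responses and vanishes at the floor.

*Definition* 2. The *expected payoff* is $J(s)=E[r]$ and the *drift* is $E[r\xi+r'\xi']$. A state with zero drift is an *equilibrium*. It is *spurious* if $J(s)$ is smaller than the expected payoff of the target concept.

Averaging over the actions only, put

$$H_s(x)=E[h(x)],\qquad H'_s(x)=E[h'(x)],\qquad \Psi_s(x)=E[h(x)\xi+h'(x)\xi'].$$

Then

$$E[r]=\tfrac12+\tfrac12E[yH_s(x)],\qquad E[r']=\tfrac12+\tfrac12E[yH'_s(x)],\qquad \text{drift}=\tfrac12E[y\Psi_s(x)].\tag{2.1}$$

### 2.2. *Separating feature maps*

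*Definition* 3. Let $X$ be a set of instances. A map $\varphi:X\to\mathbb R^D$ is *separating* if, for every $k$-term concept $f$ and every finite $S\subseteq X$, some $w$ satisfies $f(x)\langle w,\varphi(x)\rangle>0$ on $S$. The least such $D$ is denoted by $D_k(X)$.

Equivalently, the convex hull of $\{f(x)\varphi(x):x\in X\}$ never contains $0$.

*Remark* 2.1. If $X\subset[0,1]^M$ is finite, then $D_k(X)\le(2M+1)^k$. This follows from a known exponential embedding (see [4] for rectangles). Replace each coordinate $x_i$ by its rank $t_i$ among the values that occur, and give term $j$ half-integer end points $a_{ji},b_{ji}$. Put

$$Y_j=\sum_i\big(B^{a_{ji}-t_i}+B^{t_i-b_{ji}}\big),\qquad \sqrt B>\max(k,2M).$$

Then $0<Y_j<1$ when term $j$ holds, and $Y_j>k$ otherwise. So $(\sum_jY_j^{-1}-1)\prod_jY_j$ has the sign of $f$. It is a polynomial of degree at most $k$ in the $2M$ functions $B^{\pm t_i}$.

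## 3. A lower bound for linear attributes

Throughout, $M,k\ge1$ and

$$\Lambda=(2k+1)(4k+1)^{M-1}.$$

The idea is as follows. A separating function changes sign across each face of each box, so a suitable limit of it vanishes there. Finite dimensionality forces this zero to continue along the whole hyperplane of the face. Outside the boxes the sign cannot change, so the zero behaves like a double root. The $2k$ double roots on an axis cost a factor $4k+1$ in dimension. The work lies in proving this without any smoothness.

### 3.1. *Generic spans*

An *open box* is a product of bounded non-empty open intervals, the empty product being a point. A property holds *generically* if it fails only on a meagre set. We use four standard facts about Euclidean spaces [5].

- **(B-1)** The restriction of a Borel map to some comeagre set is continuous.
- **(B-2)** (Kuratowski–Ulam.) The generic section of a comeagre subset of a product is comeagre. For Borel sets the converse holds too.
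- **(B-3)** A non-meagre Borel set is comeagre in some open box.
- **(B-4)** A map from an open box to the non-empty subsets of a sphere has a Borel selection if its graph is closed.

By (B-2), generic properties survive when some variables are frozen at generic values. We use this freely.

For a Borel map $\varphi$ from an open box to a finite-dimensional space, let $\operatorname{sp}\varphi$ be the smallest subspace that contains $\varphi(x)$ for generic $x$.

*Definition* 4. The map $\varphi$ is *irreducible* if its restriction to every open sub-box has the same span. It is *rigid* if, for every set of coordinates (including the empty set), freezing these coordinates at generic values gives an irreducible map.

By (B-3), a linear functional of an irreducible map is either generically zero or generically non-zero. Rigidity passes to sub-boxes, to linear images and to generic slices.

*Lemma* 1. *Every Borel map from an open box to a finite-dimensional space is rigid on some open sub-box.*

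*Proof*

It suffices to treat one set of coordinates, since we can shrink the box for each set in turn. Write the map as $\varphi(c,y)$, where $c$ is to be frozen. Let $G$ be a comeagre set on which $\varphi$ is continuous. Let $Z$ be the comeagre set of $c$ for which the section $G_c$ is comeagre.

If $c_n\to c$ in $Z$, then

$$\varphi(c_n,y)\to\varphi(c,y)\quad\text{for generic }y.\tag{3.1}$$

Hence $\operatorname{sp}\varphi(c,\cdot)$ has a basis whose members are limits of vectors in $\operatorname{sp}\varphi(c_n,\cdot)$. The same holds with $y$ restricted to an open box $O'$. So the dimension $d(c,O')$ of the span of $\varphi(c,\cdot)$ on $O'$ is lower semicontinuous in $c\in Z$.

Choose a sub-box $O\times O'$ that minimizes $d^*=\max_{c\in Z\cap O}d(c,O')$. For a rational box $O''\subseteq O'$, consider the set of $c\in Z\cap O$ with $d(c,O'')=d^*$. It is relatively open by semicontinuity and dense by minimality. A generic $c\in O$ lies in all these countably many sets, and then $\varphi(c,\cdot)$ is irreducible on $O'$. ∎

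### 3.2. *Non-negative kernels*

The next lemma shows that a zero without a change of sign counts twice, and that these counts multiply across coordinates. Its one-dimensional case corresponds to the classical bound on the dimension of neighbourly polytopes [6].

*Lemma* 2. *Let $m\ge0$ and $r_1,\dots,r_m\ge0$. Let $I_{ij}\subseteq I_i$ be open intervals, for $i\le m$ and $j\le r_i$. Let $\varphi$ be rigid on $\prod_iI_i$, let $w$ be Borel on $\prod_{i,j}I_{ij}$, and let $K(a,x)=B(w(a),\varphi(x))$ for a bilinear form $B$ on finite-dimensional spaces. Suppose that*

1. *$K>0$ generically;*
2. *for each $i,j$, we have $K=0$ generically on the set $\{x_i=a_{ij}\}$.*

*Then $\operatorname{rank}B\ge\prod_i(2r_i+1)$.*

In condition 2, the set is regarded as an open box with coordinates $a$ and $x_{i'}$, $i'\ne i$.

*Proof*

We use induction on $m+\sum_ir_i$. If $m=0$, condition 1 gives $B\ne0$. If $r_1=0$, freeze $x_1$ at a generic value. So let $r_1\ge1$, and put $\gamma=\prod_{i\ge2}(2r_i+1)$.

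Passing to linear images, we may take $B$ to be the inner product of $\mathbb R^D$, where $D=\operatorname{rank}B$. By Lemma 1, we may shrink the $I_{ij}$ so that $w$ is rigid. Write $a=(a_{11},b)$ and $x=(x_1,y)$. For $c\in I_{11}$ define

$$R_c=\operatorname{sp}w(c,\cdot),\qquad E_c=\operatorname{sp}\varphi(c,\cdot).$$

*Part* 1. *Choice of a slice.*

There is a comeagre set $Z\subseteq I_{11}$ whose members $c$ have the following properties.

- The maps $w(c,\cdot)$ and $\varphi(c,\cdot)$ are rigid, and (3.1) holds for both $w$ and $\varphi$ along sequences in $Z$.
- $R_c\perp E_c$. This is condition 2 for $i=j=1$.
- $\dim R_c\ge(2r_1-1)\gamma$. This is the induction hypothesis, applied with $a_{11}=c$ frozen to the inner product on $R_c\times\mathbb R^D$.
- For generic $c'$, condition 1, and condition 2 for $i\ge2$, survive when $(a_{11},x_1)$ is frozen at $(c,c')$ or at $(c',c)$.

Choose $c\in Z$ that maximizes $\dim R_c+\dim E_c$. Choose $c_n\to c$ in $Z$ such that each $c_n$ can serve as $c'$ in the last property. Write $R=R_c$ and $E=E_c$, and decompose orthogonally:

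$$\mathbb R^D=R\oplus T\oplus E.$$

It remains to show that $\dim T\ge\gamma$ and $\dim E\ge\gamma$.

*Part* 2. *Comparison with nearby slices.*

By (3.1), $R$ and $E$ have bases that are limits of vectors in $R_{c_n}$ and $E_{c_n}$. By the choice of $c$, the corresponding dimensions are equal for large $n$. Hence these subspaces are graphs:

$$R_{c_n}=\{\nu+\alpha_n\nu+C_n\nu:\nu\in R\},\qquad E_{c_n}=\{e+\beta_ne+A_ne:e\in E\}.$$

Here $\alpha_n:R\to T$, $\beta_n:E\to T$, $C_n:R\to E$ and $A_n:E\to R$ are linear. Define bilinear forms on $R\times E$ by

$$\mathcal A_n(\nu,e)=\langle\nu,A_ne\rangle,\qquad \mathcal C_n(\nu,e)=\langle C_n\nu,e\rangle.$$

The relation $R_{c_n}\perp E_{c_n}$ says that

$$(\mathcal A_n+\mathcal C_n)(\nu,e)=-\langle\alpha_n\nu,\beta_ne\rangle.$$

Therefore

$$\operatorname{rank}(\mathcal A_n+\mathcal C_n)\le\dim T.\tag{3.2}$$

Let $\pi_R$ and $\pi_E$ be the orthogonal projections. For generic $b$ and generic $y$,

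$$\begin{aligned}
K\big((c,b),(c_n,y)\big)&=\mathcal A_n\big(w(c,b),\ \pi_E\varphi(c_n,y)\big),\\
K\big((c_n,b),(c,y)\big)&=\mathcal C_n\big(\pi_Rw(c_n,b),\ \varphi(c,y)\big).
\end{aligned}\tag{3.3}$$

The left sides are generically positive, so the forms are non-zero. Divide both forms by $\|\mathcal A_n\|+\|\mathcal C_n\|$, and pass to a subsequence along which they converge. The limits $\mathcal A$ and $\mathcal C$ are not both zero. By (3.2),

$$\operatorname{rank}(\mathcal A+\mathcal C)\le\min(\dim T,\dim E).\tag{3.4}$$

*Part* 3. *The limiting kernel.*

By (3.1), the arguments on the right of (3.3) converge to $w(c,b)$ and $\varphi(c,y)$. So the two kernels

$$\mathcal A\big(w(c,b),\varphi(c,y)\big),\qquad \mathcal C\big(w(c,b),\varphi(c,y)\big)$$

are generically non-negative. Both vanish generically on $\{y_i=b_{ij}\}$ for $i\ge2$. Indeed, a generic point of this set has generic $b$ and generic $y$, so (3.1) and (3.3) apply there too.

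One of the forms, say $\mathcal A$, is non-zero. Since $w(c,\cdot)$ is irreducible with span $R$, the functional $\mathcal A(w(c,b),\cdot)$ is non-zero on $E$ for generic $b$. Since $\varphi(c,\cdot)$ is irreducible with span $E$, this functional is non-zero at $\varphi(c,y)$ for generic $y$. By (B-2), the sum of the two kernels is generically positive.

Now freeze the remaining $a_{1j}$ at generic values. The sum satisfies the hypotheses of the lemma in the coordinates $2,\dots,m$. Hence $\operatorname{rank}(\mathcal A+\mathcal C)\ge\gamma$. By (3.4),

$$D=\dim R+\dim T+\dim E\ge(2r_1-1)\gamma+2\gamma=(2r_1+1)\gamma.\qquad∎$$

### 3.3. *The dimension bound*

*Theorem* 1. *Let $X$ be a dense subset of an open box $U\subseteq(0,1)^M$, and let $V$ be a finite-dimensional space of real functions on $X$. Suppose that*

1. *no non-zero member of $V$ vanishes on $X\cap O$ for a non-empty open $O\subseteq U$;*
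2. *for every union $f$ of $k$ disjoint closed boxes in $U$, some non-zero $v\in V$ satisfies $fv\ge0$ on $X$.*

*Then $\dim V\ge\Lambda$.*

*Proof*

Fix an inner product on $V$.

*Part* 1. *Replacing evaluation by Borel maps.*

Let $W\ne0$ be a subspace of $V$. For non-empty open $O\subseteq U$, the convex cone $\{v\in W:v\ge0\text{ on }X\cap O\}$ contains no line, by assumption 1. So the set $\Gamma(O)$ of unit vectors of $W$ that have non-negative inner product with this whole cone is non-empty and compact. It decreases as $O$ decreases.

Thus $\Gamma(x)=\bigcap_{O\ni x}\Gamma(O)$ is non-empty for every $x\in U$. Its graph is closed: if $x_n\to x$ and $x\in O$, then $\Gamma(x_n)\subseteq\Gamma(O)$ for large $n$. By (B-4) there is a Borel map $\psi_W$ from $U$ to the unit sphere of $W$ such that

$$v\in W\text{ and }v\ge0\text{ on }X\cap O\quad\Longrightarrow\quad\langle v,\psi_W(x)\rangle\ge0\text{ for all }x\in O.\tag{3.5}$$

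Start with $W_0=V$. Given $W_l\ne0$, shrink the current box so that $\psi_{W_l}$ is rigid on it, and put

$$W_{l+1}=W_l\cap(\operatorname{sp}\psi_{W_l})^\perp.$$

The dimension drops at each step, so the chain reaches $0$. Let $\prod_iI_i$ be the final box. All the maps $\psi_{W_l}$ remain rigid on it, with unchanged spans.

*Part* 2. *A kernel that vanishes on the hyperplanes of the faces.*

In each $I_i$ choose disjoint open intervals $I_{i1}<\dots<I_{i,2k}$, leaving room on the right. For $a\in\prod_{i,j}I_{ij}$, let

$$\Omega_a=\bigcup_{j=1}^k\ \prod_{i=1}^M[a_{i,2j-1},\,a_{i,2j}].$$

Consider the unit vectors $v\in V$ that are non-negative on $X\cap\operatorname{int}\Omega_a$ and non-positive on $X\setminus\Omega_a$. This set is non-empty by assumption 2. Its graph is closed, because interior and exterior points remain so under small changes of $a$. Let $w(a)$ be a Borel selection.

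The Borel sets $\{a:w(a)\in W_l\setminus W_{l+1}\}$ cover the parameter box. By (B-3), after shrinking the $I_{ij}$ one of them is comeagre. For this $l$, put $\psi=\psi_{W_l}$ and

$$K(a,x)=\langle w(a),\psi(x)\rangle.$$

This kernel has three properties.

**(a)** $K\ne0$ generically. This holds because $w(a)$ is generically not orthogonal to $\operatorname{sp}\psi$, and $\psi$ is irreducible.

**(b)** For generic $a$, $K(a,\cdot)$ is non-negative in the interior of $\Omega_a$ and non-positive outside $\Omega_a$. This is (3.5), applied to $w(a)$ and $-w(a)$.

**(c)** $K=0$ generically on each set $\{x_i=a_{ij}\}$.

To prove (c), let $G$ be a comeagre set on which $\psi$ is continuous. For generic $a$, the set $G$ is comeagre in the hyperplane $x_i=a_{ij}$, and the slice of $\psi$ on this hyperplane is irreducible. A point of $G$ in the corresponding face of $\Omega_a$ is a limit of points of $G$ from the interior and from the exterior. So $K(a,\cdot)$ vanishes there, by (b). The face contains an open box of the hyperplane, and irreducibility extends the vanishing to a generic point of the hyperplane. Now (B-2) gives (c).

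*Part* 3. *Counting dimensions.*

Put $\gamma=(4k+1)^{M-1}$. Choose $c_j\in I_{Mj}$ for $j\le2k$, and $c_{2k+1}\in I_M$ to the right of these intervals. Choose them in order, each generic given the earlier ones.

Let $R_j$ be the span of $w$ with $a_{M1},\dots,a_{Mj}$ frozen at $c_1,\dots,c_j$. Let $E_j$ be the span of $\psi$ with $x_M$ frozen at $c_j$. Then

$$V\supseteq R_0\supseteq R_1\supseteq\dots\supseteq R_{2k},$$

and (c) gives $R_j\perp E_j$ for $1\le j\le2k$.

We claim that the inner product on $R_{j-1}\times E_j$ has rank at least $\gamma$, for $1\le j\le2k+1$. Keep $a_{M1},\dots,a_{M,j-1}$ and $x_M=c_j$ frozen. Freeze the remaining end points on the last axis at generic values for which the hyperplane $x_M=c_j$ misses $\Omega_a$. For odd $j\le2k$ it suffices that $a_{Mj}>c_j$, and for even $j$ that $a_{Mj}<c_j$. For $j=2k+1$ there is no condition.

By (a), (b) and (c), the kernel $-K$ now satisfies Lemma 2 with $m=M-1$ and every $r_i=2k$. This proves the claim.

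It follows that $\dim R_{j-1}\ge\dim R_j+\gamma$ for $j\le2k$, and that $\dim R_{2k}\ge\gamma$. Hence $\dim V\ge(2k+1)\gamma=\Lambda$. ∎

*Corollary* 1. *If $X$ is dense in $[0,1]^M$, then $D_k(X)\ge\Lambda$.*

*Proof*

Let $\varphi:X\to\mathbb R^D$ be separating. Choose an open box $U\subseteq(0,1)^M$ that minimizes the dimension of the space $V$ spanned by the components of $\varphi$ on $X\cap U$. Minimality gives assumption 1 of Theorem 1.

For each $f$, the convex hull of the vectors $f(x)\varphi(x)$, $x\in X\cap U$, misses $0$. Separating it from $0$ within the linear span of these vectors gives a functional that is non-negative on all of them and non-zero on one. This is assumption 2. So $D\ge\dim V\ge\Lambda$. ∎

### 3.4. *Consequences for teams*

*Theorem* 2. *Consider a team as in Section 2.1, with any encoding and with $P<\Lambda-3$ state variables. For every state $s$ there are a $k$-term concept and a noise-free distribution for which*

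1. *the two classes are equally likely;*
2. *$s$ is an equilibrium;*
3. *$E[r]=E[r']=1/2$.*

*The distribution is supported on at most $P+4$ instances, whose coordinates are finite binary fractions.*

*Proof*

Let $X$ be the set of instances with such coordinates. The map $\varphi=(1,H_s,H'_s,\Psi_s)$ has $P+3<\Lambda$ components. By Corollary 1, there is a concept $f$ such that $0$ is a convex combination of vectors $f(x)\varphi(x)$ with $x\in X$. By Carathéodory's theorem, $P+4$ points suffice. Take their coefficients as the distribution and apply (2.1). ∎

*Remark* 3.1. The same proof treats $m$ states with a single distribution whenever $m(P+2)+1<\Lambda$. So a short fixed list of starting states does not avoid the obstruction.

The equilibrium in Theorem 2 may be unstable. With one more hypothesis we obtain a strict local maximum, and can also keep (A-1).

Consider a team of $L$ CALA with fixed standard deviations, and write $H_\mu$ for $H_s$. Call the team *non-degenerate at $\mu$* if the functions

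$$1,\qquad H_\mu,\qquad \frac{\partial H_\mu}{\partial\mu_j},\qquad \frac{\partial^2H_\mu}{\partial\mu_j\partial\mu_l}\quad(j\le l)\tag{3.6}$$

are linearly independent on every non-empty open subset of $(0,1)^M$. The derivatives exist and are bounded, since $H_\mu$ is a Gaussian average of a bounded function.

*Theorem* 3. *Suppose that such a team is non-degenerate at $\mu$, and that $1+(L+1)(L+2)/2<\Lambda$. Then there are a $k$-term concept and a noise-free distribution satisfying* (A-1) *for which $\mu$ is a strict local maximum of $J$, with $J(\mu)=1/2$.*

*Proof*

Let $\varphi$ list the functions (3.6). By Theorem 1, there is a concept $f$ for which the vectors $f(x)\varphi(x)$ lie in no closed half-space bounded by a hyperplane through $0$. So they generate the whole space as a convex cone.

Let $z$ have entry $-1$ in the positions of $\partial^2H_\mu/\partial\mu_j^2$ and entry $0$ elsewhere. We can write

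$$z-\int f(x)\varphi(x)\,dx=\sum_tq_tf(x_t)\varphi(x_t)$$

with finitely many $q_t\ge0$. Add masses $q_t$ at the points $x_t$ to Lebesgue measure, and normalize. This distribution satisfies (A-1), and $E[f\varphi]$ is a positive multiple of $z$. By (2.1), $J(\mu)=1/2$, the gradient vanishes and the Hessian is negative definite. ∎

*Corollary* 2. *For $M\ge3$ linear attributes, the conclusion of Theorem 3 holds with $k=1$ for Algorithm-1 of* [1], *at every vector of means and for any fixed standard deviations.*

*Proof*

Here $L=2M$, and $2M^2+3M+2<3\cdot5^{M-1}$ for $M\ge3$. With $\Phi$ the standard normal distribution function,

$$H_\mu(x)=2\prod_i\Phi\Big(\frac{x_i-\mu_{i1}}{\sigma_{i1}}\Big)\Phi\Big(\frac{\mu_{i2}-x_i}{\sigma_{i2}}\Big)-1.$$

Fix an axis with variable $t$, and write $\Phi_1^{(p)},\Phi_2^{(p)}$ for the $p$-th derivative of $\Phi$ at the two arguments. All the functions are analytic, and tensor products of independent families are independent. So it suffices to show that $1$ and the six functions $\Phi_1^{(p)}\Phi_2^{(q)}$, $p+q\le2$, are independent on $\mathbb R$.

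Since $\Phi''(z)=-z\Phi'(z)$, a linear relation has the form

$$c+a\Phi_1\Phi_2+\ell_1\Phi_1'\Phi_2+\ell_2\Phi_1\Phi_2'+b\Phi_1'\Phi_2'=0,$$

where $\ell_1,\ell_2$ are affine in $t$. Letting $t\to\infty$ gives $c=0$. Divide by $\Phi_2'$ and let $t\to\infty$ again. Since $\Phi_2/\Phi_2'\to0$, we get $\ell_2=0$. Symmetrically, $\ell_1=0$. Finally, $\Phi_1'\Phi_2'/(\Phi_1\Phi_2)\to0$ gives $a=0$, and then $b=0$. ∎

*Remark* 3.2. This does not contradict Theorem 2 of [1], which concerns the payoff of pure actions. It shows that the property proved there does not pass, for all distributions at once, to the payoff smoothed at any fixed positive variance.

## 4. A team for disjunctive concepts

We now build a separating map, allowing both kinds of attribute. Following Beigel, Reingold and Spielman [7], we approximate the sign function by a ratio and then clear denominators. An ordinary rational function cannot approximate the sign uniformly up to its jump (see [8]). We avoid this by first mapping the unit interval into a Cantor set, in the spirit of snowflake embeddings [9].

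For $t\in[0,1]$, let $b_1(t),b_2(t),\dots$ be the lexicographically largest sequence of bits with $t=\sum_jb_j(t)2^{-j}$. For $0<\delta\le1/16$, put

$$u_1(t)=\sum_jb_j(t)\delta^j,\qquad u_2(t)=\sum_jb_j(t)\delta^{2j}.$$

*Lemma* 3. *For distinct $t,c\in[0,1]$ we have $u_1(t)\ne u_1(c)$, and*

$$\left|\frac{u_2(t)-u_2(c)}{(u_1(t)-u_1(c))^2}-\operatorname{sgn}(t-c)\right|\le4\delta.$$

*Proof*

Let $j$ be the first position at which the bits differ. For $p=1,2$,

$$u_p(t)-u_p(c)=\operatorname{sgn}(t-c)\,\delta^{pj}(1+\theta_p),\qquad|\theta_p|\le\frac{\delta^p}{1-\delta^p}.$$

Thus $|\theta_1|\le16\delta/15\le1/15$ and $|\theta_2|\le\delta/15$. The error equals $|\theta_2-2\theta_1-\theta_1^2|/(1+\theta_1)^2$, which is at most $4\delta$. ∎

Fix $\delta=1/(16k^2(N+M)^k)$. Let $\mathcal G$ consist of the $n$ indicators of the nominal values and the $M$ functions $u_2(x_i)$. Let $\varphi$ list all the products

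$$\prod_{g\in S}g(x)\ \prod_{i=1}^Mu_1(x_i)^{e_i},\qquad S\subseteq\mathcal G,\quad|S|\le k,\quad0\le e_i\le4k.$$

These features are bounded and Borel, and they include the constant $1$. Their number is

$$Q=(4k+1)^M\sum_{j=0}^k\binom{n+M}{j}.$$

*Theorem* 4. *For every $k$-term concept $f$ there is a vector $w^*$ such that $f(x)\langle w^*,\varphi(x)\rangle>0$ whenever no linear coordinate of $x$ is an end point used by $f$ on that axis. Moreover, $\varphi$ is separating.*

*Proof*

Let $z_{ji}(x)$ be $1$ if attribute $i$ violates term $j$, and $0$ otherwise. The function

$$q=1-2\prod_{j=1}^k\ \sum_{i=1}^{N+M}z_{ji}$$

satisfies $fq\ge1$. Expand the product into $(N+M)^k$ summands. In each summand, merge the factors that concern the same attribute. The summand becomes a product of at most $k$ functions of distinct attributes, each with values in $\{0,1\}$.

A nominal factor is a sum of value indicators. Away from the end points, a linear factor has the form

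$$\text{constant}+\sum_c\epsilon_c\operatorname{sgn}(x_i-c),\qquad|\epsilon_c|\le\tfrac12,$$

where $c$ ranges over the at most $2k$ end points on axis $i$.

Replace each sign by the ratio of Lemma 3, and call the resulting function $\tilde q$. Each factor changes by at most $4k\delta$. So each summand changes by at most $(1+4k\delta)^k-1<8k^2\delta$, and

$$|\tilde q-q|<16k^2(N+M)^k\delta=1.$$

Hence $f\tilde q>0$ away from the end points. Multiply $\tilde q$ by

$$\prod_i\prod_c\big(u_1(x_i)-u_1(c)\big)^2,$$

which is positive there. This clears all denominators. Each resulting monomial has degree at most $4k$ in each $u_1(x_i)$, and contains at most $k$ members of $\mathcal G$, all distinct. The product is therefore $\langle w^*,\varphi(x)\rangle$ for some $w^*$.

Given a finite sample, enlarge the intervals slightly so that no label changes and no sample coordinate is an end point. Discard end points that fall outside $[0,1]$. The construction above then separates the sample. ∎

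*Corollary* 3. *For every dense $X\subseteq[0,1]^M$,*

$$(2k+1)(4k+1)^{M-1}\ \le\ D_k(X)\ \le\ (4k+1)^M\sum_{j=0}^k\binom Mj.$$

The team uses one CALA for each feature. The action $w\in\mathbb R^Q$ encodes the classifier $\operatorname{sgn}\langle w,\varphi(x)\rangle$, with ties called positive. Every automaton runs the CALA rule of [1] unchanged.

*Theorem* 5. *For every $k$-term concept, every distribution and every noise function $\eta(x)<1/2$, this team has no equilibrium. The drift of its means equals $\nabla_\mu J$ and never vanishes.*

*If the linear attributes have atomless marginals, then from every $\mu$ there is a ray along which $J$ increases strictly and tends to the optimal payoff $1-E[\eta(x)]$.*

*Proof*

The response $r'$ is independent of $w$. So the drift of $\mu_j$ is $E[r(w_j-\mu_j)/\sigma_j^2]=\partial J/\partial\mu_j$.

Put $\tau(x)=(\sum_j\sigma_j^2\varphi_j(x)^2)^{1/2}$. It is bounded away from zero, since one feature is constant. Then

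$$J=E\left[\eta(x)+(1-2\eta(x))\,\Phi\!\left(\frac{f(x)\langle\mu,\varphi(x)\rangle}{\tau(x)}\right)\right].\tag{4.1}$$

Hence $\nabla_\mu J=E[\kappa(x)f(x)\varphi(x)]$ for a bounded, strictly positive function $\kappa$.

The mean of a bounded random vector in finite dimension lies in the convex hull of its values [10]. So $\nabla_\mu J/E[\kappa]$ lies in the convex hull of the vectors $f(x)\varphi(x)$. By Theorem 4, it is not zero.

For atomless marginals, the vector $w^*$ of Theorem 4 satisfies $f\langle w^*,\varphi\rangle>0$ almost surely. Along $\mu+tw^*$, the integrand of (4.1) then increases strictly to $1-\eta(x)$ almost surely. ∎

*Remark* 4.1. Let $N=0$. By Theorems 2 and 5, the least number of state variables in a team with no spurious equilibrium, for any $k$-term concept and any distribution, lies between $\Lambda-3$ and $2Q$. For fixed $k$ this is $(4k+1)^{M+o(M)}$. For $M=0$ and $k=1$, the construction has only $n+1$ automata.

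## 5. Discussion

The analyses in [1, 2] classify the optimal points of one particular game. For disjunctions, [1] needs a marker attribute that takes a different value in each term. Theorem 5 needs neither a marker nor (A-1), though it concerns the smoothed payoff and its classifiers are not logic expressions. Theorem 2 shows that no other encoding removes the exponential cost in $M$.

The quantity $D_k(X)$ is a finite-sample form of dimension complexity [3], which is called sign-rank for finite matrices. The usual definition asks for one separating vector on the whole domain, so Corollary 1 bounds that quantity too. The closest result for boxes is the bound of $5$ on the sign-rank of finite point–rectangle incidences, recorded by Harms and Zamaraev [4] from earlier geometric transformations. We know of no earlier lower bound that is superpolynomial in $M$ for fixed $k$, and of no earlier finite separating map for all boxes in $[0,1]^M$ with $M\ge2$.

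Exponential lower bounds are known for other classes. Razborov and Sherstov [11] obtain one for DNF with a growing number of terms. Bun and Juvekar [12] obtain one for intersections of two arbitrary half-spaces. These results, like the methods surveyed in [13], bound the sign-rank of finite matrices. By Remark 2.1, such an argument cannot exceed $(2M+1)^k$ for our class. The classical fact that polynomials cannot sign-represent a quadrant (see [12, 14]) also gives no bound for general features, as Theorem 4 shows.

The passage from linear separability to payoffs in Theorem 2 is a standard duality. Feldman [15] used such a duality for weak learning from correlations, and Malach *et al.* [16] used a related argument for gradients at initialization. Feldman [17] also proved that conjunctions cannot be learnt to vanishing error, under all distributions, from polynomially many correlations of inverse polynomial precision. That obstruction concerns precision and already occurs for Boolean attributes. Ours concerns exact equilibria and occurs only for linear attributes.

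The results have the following limits.

- Theorem 2 is about the drift. Random fluctuations or random restarts may carry a team away from the equilibrium. Updates that use the product $rr'$ are not covered.
- The binary fractions in Theorem 2 have no prescribed length. By Remark 2.1, Corollary 1 fails for large $M$ if the precision is fixed before the features are chosen.
- Theorem 5 does not show that the trajectory reaches zero error. The means could diverge in a suboptimal direction.

## 6. Conclusion

For fixed $k$, we determined up to a polynomial factor the size of a team, with updates linear in the responses, that has no spurious equilibrium for $k$-term concepts under any distribution. It grows by a factor $4k+1$ per linear attribute. The same rate governs the dimension needed to make all finite samples linearly separable, although every finite domain admits a dimension polynomial in $M$. It remains open to close the polynomial gap, and to decide whether some team of this size has mean dynamics that reach zero error under every distribution.
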